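# A direct convergence proof for the viscosity proximal method in uniformly smooth spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an m-accretive operator with a zero in a uniformly smooth Banach space, and let $C$ be a contraction of a closed convex set containing the domain of $A$. We give a short proof that $x_{n+1}=\alpha_nCx_n+(1-\alpha_n)J^A_{r_n}x_n$ converges strongly to a zero of $A$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\alpha_n/r_n\to0$ and $\alpha_n/r_n\le\alpha_{n-1}/r_{n-1}+o(\alpha_n)$. This contains both strong convergence theorems of Maingé (2006), the second with its tacit hypothesis $\alpha_n\to0$. The proof minimizes one convex function built from the iterates. It uses no implicit approximating curve, no asymptotic regularity and no Banach limit.

*MSC:* 47H06; 47H09; 47J25

*Keywords:* Viscosity method; Accretive operator; Uniformly smooth space; Asymptotic center

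## 1. Introduction

In all that follows, $X$ is a real uniformly smooth Banach space and $A$ is an m-accretive operator in $X$ whose zero set $F:=A^{-1}(0)$ is nonempty. Its resolvents are $J_r^A:=(I+rA)^{-1}$, $r>0$. We fix a closed convex set $E$ containing the domain of $A$, and a map $C:E\to E$ with Lipschitz constant $\varrho\in(0,1)$. Given $(\alpha_n)\subset(0,1)$ and $(r_n)\subset(0,\infty)$, we consider the iteration

$$x_{n+1}:=\alpha_nCx_n+(1-\alpha_n)J^A_{r_n}x_n,\qquad x_0\in E.\tag{1.1}$$

This scheme joins the proximal point algorithm to Halpern's iteration [7], in the viscosity form of Moudafi [12]. For constant $C$ it was studied by Kamimura and Takahashi [8] and by Dominguez Benavides et al. [5]. Maingé [10, Theorems 3.1 and 3.6] proved, under conditions recalled in Section 3, that $(x_n)$ converges strongly to the fixed point of $Q\circ C$, where $Q$ is the sunny nonexpansive retraction onto $F$. Later work [1,19] relaxed the conditions on the parameters when $X$ is uniformly convex, which we do not assume.

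The proof of the main result of [10], Theorem 3.6, follows Shioji and Takahashi [16] and has three parts:

1. The iterates are asymptotically regular, and hence are approximate fixed points of one resolvent.
2. An implicitly defined curve converges strongly. This is a version of Reich's theorem [14].
3. A double limit transfers information from the curve to the iterates.

Banach limits can be removed from the second part (Morales [11]) and from the third (Xu [18]), and $C$ can be reduced to a constant map (Suzuki [17]). The shortest proof we know of combines these improvements, but it still consists of the same three parts.

Our proof needs none of the three. We average the functions $\|x_k-\cdot\|^2$ with the weights that the iteration itself produces, and call the upper limit of these averages $f$. Accretivity shows that $J_1^A$ does not increase $f$, so some zero $q$ minimizes $f$. Smoothness shows that $Cq-q$ is a descent direction for $f$ unless $f(q)=0$, and the same inequality gives $x_n\to q$. We take for granted only the elementary facts on duality maps and resolvents listed in Section 2. In particular, the existence of $Q$ is a consequence of the proof.

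Minimizing a limit of squared distances is Reich's optimization method [14,15], which [10] applies to the implicit curve. Cesàro means were used in place of Banach limits by Kohlenbach and Leuştean [9], and our recursion for the averages resembles Nesterov's estimate sequences [13]. Our contribution is to apply the optimization method to these weighted averages of the explicit iterates, which yields convergence of the whole sequence at once. We do not treat the weak convergence results of [10], which concern other schemes.

## 2. Preliminaries

We use the following standard facts (see [4,6]). The space $X$ is reflexive. Its normalized duality map $J:X\to X^*$, defined by $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$, is single valued, odd, and norm-to-norm uniformly continuous on bounded sets. It satisfies

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle,\qquad x,y\in X.\tag{2.1}$$

Consequently, for each bounded set $B$ there is a function $\omega$, with $\omega(t)\to0$ as $t\to0^+$, such that

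$$\|x+ty\|^2\le\|x\|^2+2t\langle y,J(x)\rangle+t\,\omega(t),\qquad x,y\in B,\ t\in(0,1).\tag{2.2}$$

Indeed, one can take $\omega(t):=2\sup_{x,y\in B}\|y\|\,\|J(x+ty)-J(x)\|$.

That $A$ is m-accretive means that $\langle u-u',J(x-x')\rangle\ge0$ whenever $u\in Ax$ and $u'\in Ax'$, and that $I+rA$ is onto for every $r>0$. Each $J_r^A$ is then a nonexpansive map from $X$ into the domain of $A$, with fixed point set $F$.

**Remark 2.1.** The sunny nonexpansive retraction $Q:X\to F$ is characterized as follows (see [10, Remark 2.1]): $Q(u)$ is the point $p\in F$ for which

$$\langle u-p,J(z-p)\rangle\le0\qquad\text{for all }z\in F.\tag{2.3}$$

If $(u,p)$ and $(u',p')$ both satisfy (2.3), adding the two inequalities with $z=p'$ and $z=p$ gives $\|p-p'\|^2\le\langle u-u',J(p-p')\rangle$. Thus (2.3) determines $p$, and $p$ depends nonexpansively on $u$. In particular, $Q\circ C$ has at most one fixed point.

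The next two lemmas are classical, and the proof in [10] also relies on them. We prove them for completeness. The first is a form of a lemma in [18]. The second is due to Baillon [2], and we use the familiar minimal set technique (see [6]).

**Lemma 2.1.** *Let $(\beta_n)\subset(0,1)$ with $\sum\beta_n=\infty$. If real sequences satisfy $u_{n+1}\le(1-\beta_n)u_n+\beta_nc_n$ for all large $n$, then $\limsup u_n\le\limsup c_n$.*

**Proof.** If $c>\limsup c_n$ and $p$ is large, induction gives $u_{n+1}-c\le(u_p-c)\prod_{k=p}^n(1-\beta_k)$ for $n\ge p$. The product tends to $0$. □

**Lemma 2.2.** *A nonexpansive self-map $T$ of a nonempty closed bounded convex set $K\subset X$ has a fixed point.*

**Proof.** By weak compactness and Zorn's lemma, we may assume that $K$ has no proper nonempty closed convex $T$-invariant subset. Fix $a\in K$. The fixed points $a_n$ of the contractions $\frac1na+(1-\frac1n)T$ satisfy $\|a_n-Ta_n\|\to0$. Passing to a subsequence, assume that $a_n\rightharpoonup w\in K$ and $\|a_n-w\|\to d$.

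For any further subsequence, the sublevel sets of $x\mapsto\limsup_k\|a_{n_k}-x\|$ in $K$ are closed, convex and $T$-invariant. This function is therefore constant on $K$, with value $d$. Hence $\|a_n-x\|\to d$ for every $x\in K$.

Adding (2.2) for $x=a_n-a_m$ and $y=\pm(a_n-w)$, we get

$$\|a_n-a_m+t(a_n-w)\|^2+\|(1-t)a_n+tw-a_m\|^2\le2\|a_n-a_m\|^2+2t\,\omega(t).$$

Let $m\to\infty$, using weak lower semicontinuity in the first term, and then let $n\to\infty$. This gives $(1+t)^2d^2+d^2\le2d^2+2t\,\omega(t)$, so $d^2\le\omega(t)$ for all $t\in(0,1)$. Thus $a_n\to w$ and $Tw=w$. □

## 3. Strong convergence results

Theorem 3.1 of [10] assumes a weakly continuous duality map together with

(P0) $\quad\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad r_n\to\infty.$

Theorem 3.6 of [10] assumes instead

(P1) $\quad\dfrac{\alpha_n}{\alpha_{n-1}}\to1,\quad\sum\alpha_n=\infty,\quad\dfrac1{\alpha_n}\Big(1-\dfrac{r_{n-1}}{r_n}\Big)\to0,$

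(P2) $\quad\inf r_n>0.$

Its proof also uses $\alpha_n\to0$, which is missing from the printed statement and cannot be dropped (Remark 3.1). We treat both theorems together under the condition

(P) $\quad\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\dfrac{\alpha_n}{r_n}\to0,\quad\dfrac{\alpha_n}{r_n}\le\dfrac{\alpha_{n-1}}{r_{n-1}}+o(\alpha_n).$

Put $\beta_n:=(1-\varrho)\alpha_n$ and $y_n:=J^A_{r_n}x_n$. For $z\in F$, put $v_z:=(Cz-z)/(1-\varrho)$. Then

$$\|x_{n+1}-z-\beta_nv_z\|=\|\alpha_n(Cx_n-Cz)+(1-\alpha_n)(y_n-z)\|\le(1-\beta_n)\|x_n-z\|.\tag{3.1}$$

By induction, $\|x_n-z\|\le\max\{\|x_0-z\|,\|v_z\|\}$. So $(x_n)$, $(y_n)$ and $(Cx_n)$ are bounded, and

$$x_{n+1}-y_n=\alpha_n(Cx_n-y_n)=O(\alpha_n).\tag{3.2}$$

For $x\in X$, define $f_0(x):=\|x_0-x\|^2$ and

$$f_{n+1}(x):=(1-\beta_n)f_n(x)+\beta_n\|x_{n+1}-x\|^2,\qquad f(x):=\limsup_{n\to\infty}f_n(x).\tag{3.3}$$

Each $f_n$ is a convex combination of the functions $\|x_k-\cdot\|^2$. Since $(x_k)$ is bounded, $f$ is convex, continuous and coercive. By reflexivity, its set $K$ of minimizers in $X$ is nonempty, closed, bounded and convex.

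**Lemma 3.1.** *Under* (P), *$f(J_1^Aa)\le f(a)$ for every $a\in X$. Consequently, $K$ contains a zero of $A$.*

**Proof.** Let $b:=J_1^Aa$, so that $a-b\in Ab$, and recall that $(x_n-y_n)/r_n\in Ay_n$. Using (2.1), accretivity, and (2.1) again, we obtain a discrete form of Bénilan's inequality [3]:

$$\begin{aligned}\|y_n-b\|^2-\|y_n-a\|^2&\le2\langle a-b,J(y_n-b)\rangle\\&\le\frac2{r_n}\langle x_n-y_n,J(y_n-b)\rangle\\&\le\frac1{r_n}\big(\|x_n-b\|^2-\|y_n-b\|^2\big).\end{aligned}$$

By (3.2), replacing $y_n$ with $x_{n+1}$ in the first and last expressions costs $O(\alpha_n+\alpha_n/r_n)=o(1)$. Set $d_n:=\|x_n-b\|^2$ and $\lambda_n:=\beta_n/r_n$. Multiplying by $\beta_n$ gives

$$\lambda_nd_{n+1}+\beta_n\big(\|x_{n+1}-b\|^2-\|x_{n+1}-a\|^2\big)\le\lambda_nd_n+o(\beta_n).$$

The last two conditions in (P) give $\lambda_n\le(1-\beta_n)\lambda_{n-1}+o(\beta_n)$, and $(d_n)$ is bounded. Hence, by (3.3), the sequence $u_n:=\lambda_{n-1}d_n+f_n(b)-f_n(a)$ satisfies

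$$u_{n+1}\le(1-\beta_n)u_n+o(\beta_n).$$

Lemma 2.1 yields $\limsup u_n\le0$, and so $f(b)\le f(a)$. Thus $J_1^A$ maps $K$ into itself, and it has a fixed point there by Lemma 2.2. □

**Theorem 3.2.** *Let $X$ be uniformly smooth, let $A$, $E$, $C$ be as in Section 1, and assume* (P). *Then the sequence* (1.1) *converges strongly to a point $q\in F$ such that*

$$\langle Cq-q,J(z-q)\rangle\le0\qquad\text{for all }z\in F.\tag{3.4}$$

*That is, $q$ is the unique fixed point of $Q\circ C$.*

**Proof.** Take $q\in K\cap F$ by Lemma 3.1, and write $v:=v_q$ and $s_n:=\|x_n-q\|^2$. Pairing $x_{n+1}-q-\beta_nv$ with $J(x_{n+1}-q)$, and using (3.1) and $2\sqrt{s_ns_{n+1}}\le s_n+s_{n+1}$, we get

$$(1+\beta_n)s_{n+1}\le(1-\beta_n)s_n+2\beta_n\langle v,J(x_{n+1}-q)\rangle.$$

Fix $t\in(0,1)$. By (2.2), with $\omega$ independent of $n$,

$$2t\langle v,J(x_{n+1}-q)\rangle\le s_{n+1}-\|x_{n+1}-q-tv\|^2+t\,\omega(t).$$

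Together these give

$$ts_{n+1}+\beta_n\big(\|x_{n+1}-q-tv\|^2-(1-t)\|x_{n+1}-q\|^2\big)\le(1-\beta_n)ts_n+\beta_nt\,\omega(t).$$

By (3.3), this says that $u_n:=ts_n+f_n(q+tv)-(1-t)f_n(q)$ satisfies $u_{n+1}\le(1-\beta_n)u_n+\beta_nt\,\omega(t)$. Lemma 2.1 therefore yields

$$\limsup_{n\to\infty}\big(ts_n+f_n(q+tv)\big)\le(1-t)f(q)+t\,\omega(t).\tag{3.5}$$

Both terms on the left are nonnegative. Dropping the first and using $f(q)\le f(q+tv)$, we find $f(q)\le\omega(t)$ for every $t$, so $f(q)=0$. Dropping the second, we then find $\limsup s_n\le\omega(t)$ for every $t$. Hence $x_n\to q$, and $y_n\to q$ by (3.2).

Finally, let $z\in F$. From (2.1), (3.2) and $\|y_n-z\|\le\|x_n-z\|$,

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\alpha_n\langle Cx_n-y_n,J(x_{n+1}-z)\rangle.$$

The pairing tends to $\langle Cq-q,J(q-z)\rangle$. This limit cannot be negative, since $\sum\alpha_n=\infty$ would then force $\|x_n-z\|^2\to-\infty$. This proves (3.4), and Remark 2.1 gives the last assertion. □

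**Corollary 3.3** (Maingé [10, Theorems 3.1 and 3.6]). *Let $X$ be uniformly smooth and let $A$, $E$, $C$ be as in Section 1. Assume either* (P0), *or* (P1), (P2) *and $\alpha_n\to0$. Then the sequence* (1.1) *converges strongly to the unique fixed point of $Q\circ C$.*

**Proof.** In both cases $\alpha_n/r_n\to0$, so only the last condition in (P) needs checking. Under (P0) it holds because $\alpha_n/r_n=o(\alpha_n)$. Under (P1) we have $r_{n-1}/r_n\to1$, so by (P2)

$$\frac1{\alpha_n}\Big(\frac{\alpha_n}{r_n}-\frac{\alpha_{n-1}}{r_{n-1}}\Big)=\frac1{r_n}\Big(1-\frac{\alpha_{n-1}}{\alpha_n}\cdot\frac{r_n}{r_{n-1}}\Big)\to0.\qquad\square$$

**Remark 3.1.** Conditions (P1) and (P2) alone do not suffice. Take $X=E=\mathbb R$, $A=I$, $C\equiv1$, $\alpha_n=1/2$ and $r_n=1$. Then $x_{n+1}=\frac12+\frac14x_n$ tends to $2/3$, whereas $F=\{0\}$.

**Remark 3.2.** Corollary 3.3 needs no weak continuity of a duality map, and its proof uses the third condition in (P1) only through $r_{n-1}/r_n\to1$. Condition (P) also allows $r_n\to0$, as in the example $\alpha_n=(n+2)^{-1}$, $r_n=(n+2)^{-1/2}$.

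**Remark 3.3.** The proof of convergence and of (3.4) makes no use of $Q$. Applied with $E=X$ and $C\equiv u$, it produces a solution of (2.3) for every $u\in X$, and so establishes the existence of $Q$.

## References

[1] K. Aoyama, M. Toyoda, Approximation of zeros of accretive operators in a Banach space, Israel J. Math. 220 (2017) 803–816.

[2] J.-B. Baillon, Quelques aspects de la théorie des points fixes dans les espaces de Banach I, II, Séminaire d'Analyse Fonctionnelle 1978–1979, Exp. 7–8, École Polytechnique, Palaiseau, 1979.

[3] Ph. Bénilan, Équations d'évolution dans un espace de Banach quelconque et applications, Thèse, Orsay, 1972.

[4] I. Cioranescu, Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems, Kluwer, Dordrecht, 1990.

[5] T. Dominguez Benavides, G. Lopez Acedo, H.K. Xu, Iterative solutions for zeros of accretive operators, Math. Nachr. 248–249 (2003) 62–71.

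[6] K. Goebel, W.A. Kirk, Topics in Metric Fixed Point Theory, Cambridge University Press, 1990.

[7] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[8] S. Kamimura, W. Takahashi, Approximating solutions of maximal monotone operators in Hilbert spaces, J. Approx. Theory 106 (2000) 226–240.

[9] U. Kohlenbach, L. Leuştean, On the computational content of convergence proofs via Banach limits, Philos. Trans. R. Soc. A 370 (2012) 3449–3463.

[10] P.-E. Maingé, Viscosity methods for zeroes of accretive operators, J. Approx. Theory 140 (2006) 127–140.

[11] C.H. Morales, Strong convergence theorems for pseudo-contractive mappings in Banach space, Houston J. Math. 16 (1990) 549–558.

[12] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

[13] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

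[14] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980) 287–292.

[15] S. Reich, Convergence, resolvent consistency, and the fixed point property for nonexpansive mappings, Contemp. Math. 18 (1983) 167–174.

[16] N. Shioji, W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, Proc. Amer. Math. Soc. 125 (1997) 3641–3645.

[17] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, J. Math. Anal. Appl. 325 (2007) 342–352.

[18] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240–256.

[19] H.K. Xu, N. Altwaijry, I. Alzughaibi, S. Chebbi, The viscosity approximation method for accretive operators in Banach spaces, J. Nonlinear Var. Anal. 6 (2022) 37–50.
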